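# A Short Analysis of Incrementally Adaptive Weighted Majority

Claude

*Autonomous unpublished manuscript*

We study the Weighted Majority algorithm of Auer, Cesa-Bianchi, and Gentile, whose learning rate is tuned by the cumulative loss $L^*$ of the best of $n$ experts. Their main theorem bounds its regret by $2\sqrt{2L^*\ln n}+4(\ln n)\ln(1+L^*)+10\ln n+\frac{3}{10}$. We give a short, self-contained proof, based on one telescoping sum, that the same algorithm has regret at most $2.71\sqrt{L^*\ln n}+8\ln n$. This is smaller than the original bound for all $n\ge2$ and all $L^*$. As a by-product, we show that the best leading constant for this algorithm, over all $n$, is exactly $3/\sqrt2$.

*Key Words:* on-line prediction; expert advice; Weighted Majority; learning rate; small-loss bounds.

## 1. INTRODUCTION

An on-line algorithm that combines the advice of experts has to choose a learning rate, and the best choice depends on data it has not yet seen. Auer, Cesa-Bianchi, and Gentile [1] showed that Weighted Majority [9] can instead lower its rate gradually, without the restarts of the doubling trick [2]. This paper gives a simpler proof of that result, Theorem 2.1 of [1]. The separate results of [1] on $p$-norm algorithms are not our subject.

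We first fix the model and state the bound. We then review earlier analyses and outline ours.

### 1.1. The Learning Model

There are $n\ge2$ experts. In trial $t$ the algorithm sees their predictions $\mathbf x_t\in[-1,1]^n$ and predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$, where $\mathbf w_t$ is a probability vector. It then sees a label $y_t\in[-1,1]$. The algorithm loses $l_t=\frac12|y_t-\hat y_t|$, and expert $i$ loses $\ell_{t,i}=\frac12|y_t-x_{t,i}|$. Our upper bounds use only the facts

$$0\le \ell_{t,i}\le1,\qquad 0\le l_t\le\sum_{i=1}^n w_{t,i}\,\ell_{t,i}. \tag{1}$$

The last inequality is the triangle inequality. We write

$$L_t=\sum_{s=1}^t l_s,\qquad L_{i,t}=\sum_{s=1}^t\ell_{s,i},\qquad L_t^*=\min_i L_{i,t}.$$

Theorem 2.1 of [1] states that the algorithm IAWM (Fig. 1 below) satisfies, on every sequence and for every $T$,

$$L_T\le L_T^*+2\sqrt{2L_T^*\ln n}+4(\ln n)\ln(1+L_T^*)+10\ln n+\tfrac3{10}. \tag{2}$$

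### 1.2. Earlier Analyses

The proof in [1] follows the logarithm of the weight of the current best expert and splits its change into four terms. The effect of changing the rate is estimated by an entropy lemma, Taylor expansions, and a three-way case distinction. The resulting sums are split according to whether the rate is at its cap, and are then compared with integrals. We know of no other published proof of (2) for IAWM.

A better way to handle a decreasing rate was found later. A soft minimum of the experts' losses can only increase when the rate is lowered. This observation appears in Kalnishkan and Vyugin [8]. It was used by Chernov and Zhdanov [3] for bounds of order $\sqrt{T\ln n}$, and by de Rooij, van Erven, Grünwald, and Koolen [4], who call the soft minimum the cumulative *mix loss*. The latter authors obtain a small-loss bound with leading constant 2 for a different algorithm, AdaHedge. Their proof goes on to use Bernstein's inequality, a bound on the cumulative variance, and a quadratic inequality. Yaroshinsky, El-Yaniv, and Seiden [10] also improve on (2) by changing the algorithm.

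Hutter and Poland [7, Theorem 8] tune Follow the Perturbed Leader by the loss of the best expert, and analyze it through summation by parts. With a rate like that of IAWM, their bound has a logarithmic term, as (2) does. They avoid that term with a second rate, designed to be inversely proportional to the square root of a penalized minimum of the losses.

### 1.3. Overview of the Proof

Let $M_t$ be the soft minimum and let $\varepsilon_t$ be the rate parameter. The monotonicity of [8, 4], together with the classical one-trial estimate of [9, 5], bounds $l_t$ by about $(1+\varepsilon_t/2)(M_t-M_{t-1})$. This does not yet give (2), because $\varepsilon_t$ is a capped function of $L_{t-1}^*$, while the increments are those of $M_t$.

Our observation is that the unmodified IAWM satisfies

$$\varepsilon_t^2M_t\le\tfrac52\ln n$$

in every trial, whether or not the cap is active. Thus it already has the kind of property for which the second rate in [7] was designed. We may therefore replace $\varepsilon_t$ by a function of $M_t$, and find that $l_t$ is at most the increment of $M_t+2\sqrt{M_t\ln n}$. Telescoping a square root in this way is familiar from the self-confident analyses in Section 3 of [1]. Every step, including the borrowed ones, is proved below.

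## 2. THE LOSS BOUND FOR IAWM

From now on $k=\ln n$. Figure 1 gives the algorithm of [1], with its parameter $\alpha_t$ written as $e^{\eta_t}$. Since $L_t^*$ is nondecreasing, $\varepsilon_t$ and $\eta_t$ are nonincreasing.

> In trial $t=1,2,\dots$:
>
> - Set $\varepsilon_t=\min\bigl\{\tfrac14,\sqrt{2k/L^*_{t-1}}\bigr\}$, with $\varepsilon_t=\frac14$ if $L_{t-1}^*=0$.
> - Set $\eta_t=-\ln(1-\varepsilon_t)$.
> - Set $w_{t,i}=e^{-\eta_tL_{i,t-1}}\big/\sum_{j}e^{-\eta_tL_{j,t-1}}$ for $i=1,\dots,n$.
> - Receive $\mathbf x_t$, predict $\mathbf w_t\cdot\mathbf x_t$, and receive $y_t$.

**FIG. 1.** The algorithm IAWM.

**THEOREM 2.1.** *For every $n\ge2$, every sequence of examples in $[-1,1]^n\times[-1,1]$, and every $T\ge1$, IAWM satisfies*

$$L_T\le L_T^*+\Bigl(2+\tfrac1{\sqrt2}\Bigr)\sqrt{L_T^*\ln n}+8\ln n .$$

*In particular, since $2+1/\sqrt2<2.71<2\sqrt2$, it satisfies* (2).

*Proof.* Put $\eta_0=\eta_1$ and define $M_t$, for $t\ge0$, by

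$$e^{-\eta_tM_t}=\frac1n\sum_{i=1}^n e^{-\eta_tL_{i,t}}.$$

Then $M_0=0$. For $t\ge1$, keeping only the largest term and using $\eta_t\ge\varepsilon_t$ gives

$$M_t\le L_t^*+k/\varepsilon_t. \tag{3}$$

*The loss in one trial.* By the definition of the weights,

$$e^{-\eta_tM_t}=\Bigl(\frac1n\sum_i e^{-\eta_tL_{i,t-1}}\Bigr)\Bigl(\sum_i w_{t,i}(1-\varepsilon_t)^{\ell_{t,i}}\Bigr).$$

The first factor is at most $e^{-\eta_tM_{t-1}}$, by Jensen's inequality for the concave map $z\mapsto z^{\eta_t/\eta_{t-1}}$ at the points $e^{-\eta_{t-1}L_{i,t-1}}$. The second is at most $1-\varepsilon_tl_t\le e^{-\varepsilon_tl_t}$, by (1) and the convexity bound $(1-\varepsilon)^\ell\le1-\varepsilon\ell$ for $\ell\in[0,1]$. Taking logarithms,

$$l_t\le\frac{\eta_t}{\varepsilon_t}\,(M_t-M_{t-1}). \tag{4}$$

In particular, $M_t$ is nondecreasing.

*The rate in terms of $M_t$.* Multiply (3) by $\varepsilon_t^2$. Since $L_t^*\le L_{t-1}^*+1$, $\varepsilon_t^2L_{t-1}^*\le2k$, and $\varepsilon_t\le\frac14\le k$, we get

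$$\varepsilon_t^2M_t\le2k+\varepsilon_t^2+k\varepsilon_t\le2k(1+\varepsilon_t)\le\tfrac52k. \tag{5}$$

The power series of the logarithm gives

$$\frac{\eta_t}{\varepsilon_t}\le1+\frac{\varepsilon_t}2+\frac{\varepsilon_t^2}{3(1-\varepsilon_t)}\le1+\tfrac58\,\varepsilon_t. \tag{6}$$

As $(\frac58)^2\cdot\frac52<1$, it follows that $\eta_t/\varepsilon_t\le1+\sqrt{k/M_t}$ whenever $M_t>0$.

*Summation.* The function $F(z)=z+2\sqrt{kz}$ is concave, with $F'(z)=1+\sqrt{k/z}$. Hence (4) yields

$$l_t\le F'(M_t)(M_t-M_{t-1})\le F(M_t)-F(M_{t-1}). \tag{7}$$

(If $M_t=0$, then $M_{t-1}=l_t=0$ and the outer inequality is trivial.) Summing over $t$ gives $L_T\le M_T+2\sqrt{kM_T}$. Finally, $k/\varepsilon_T=\max\{4k,\sqrt{kL_{T-1}^*/2}\}$, so (3) gives

$$M_T\le L_T^*+\sqrt{kL_T^*/2}+4k\le\bigl(\sqrt{L_T^*}+2\sqrt k\bigr)^2. \tag{8}$$

Using the first bound for $M_T$ and the second for $\sqrt{M_T}$ proves the theorem. ∎

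Compared with the proof in [1], this argument does not track which expert is leading, estimate how much the rate changes, or treat the trial in which the rate leaves its cap. The cap and the one-trial delay in the tuning are both absorbed in (5).

## 3. THE EXACT LEADING CONSTANT

The proof of (2) is complete, and this section is a supplement to it. We show that a more careful choice of $F$ gives the leading constant $\frac32\sqrt2\approx2.12$, and that no smaller constant holds for all $n$. The lower bound adapts the "loop, then straight line" sequences of Gravin, Peres, and Sivan [6] to small losses.

**THEOREM 3.1.** *Under the assumptions of Theorem 2.1, IAWM satisfies*

$$L_T\le L_T^*+\tfrac32\sqrt{2kL_T^*}+2k\ln(9+2L_T^*/k)+7k.$$

**THEOREM 3.2.** *For every $n\ge2$ and every integer $m\ge32k$, there is a finite sequence of examples on which $L_T^*=m$ and IAWM has*

$$L_T\ge m+\bigl(\tfrac32-\tfrac1n\bigr)\sqrt{2km}-5k.$$

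*Proof of Theorem 3.1.* Suppose $M_t>0$. From (5) we obtain

$$\sqrt{2k/M_t}\ge\frac{\varepsilon_t}{\sqrt{1+\varepsilon_t}}\ge\varepsilon_t-\frac{\varepsilon_t^2}2,
\qquad
\varepsilon_t^2(M_t+k)\le\bigl(\tfrac52+\tfrac1{16}\bigr)k\le\tfrac83k.$$

The first inequality in (6) then gives

$$\frac{\eta_t}{\varepsilon_t}\le1+\frac{\varepsilon_t}{2}+\frac{\varepsilon_t^2}{2}
\le1+\sqrt{\frac{k}{2M_t}}+\frac34\varepsilon_t^2
\le1+\sqrt{\frac{k}{2M_t}}+\frac{2k}{M_t+k}.$$

The right-hand side is $G'(M_t)$ for the concave function $G(z)=z+\sqrt{2kz}+2k\ln(1+z/k)$. So (7) holds with $G$ in place of $F$, and $L_T\le G(M_T)$. Now apply (8), using its consequence $M_T\le2L_T^*+8k$ inside the logarithm, and note that $4+2\sqrt2<7$. ∎

*Proof of Theorem 3.2.* Taking $y_t=1$ and $x_{t,i}=1-2\ell_{t,i}$ realizes any losses in $[0,1]$, with $l_t=\sum_iw_{t,i}\ell_{t,i}$. Let $\varepsilon(r)=\min\{\frac14,\sqrt{2k/r}\}$, with $\varepsilon(0)=\frac14$.

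The sequence starts with blocks $r=0,\dots,m-1$ of $n$ trials each. In the $j$th trial of a block, expert $j$ loses 1 and the others lose 0. Throughout block $r$ we have $\varepsilon_t=\varepsilon(r)$, so the algorithm's loss in that block is

$$\sum_{j=1}^n\frac1{n-(j-1)\varepsilon(r)}\ge\sum_{j=1}^n\Bigl(\frac1n+\frac{(j-1)\varepsilon(r)}{n^2}\Bigr)=1+\Bigl(1-\frac1n\Bigr)\frac{\varepsilon(r)}2.$$

Moreover, $\sum_{r<m}\varepsilon(r)\ge\int_0^m\varepsilon(r)\,dr=2\sqrt{2km}-8k$. The blocks therefore cost at least $m+(1-\frac1n)\sqrt{2km}-4k$, and they leave every expert with loss $m$.

From then on, expert 1 loses 0 and all others lose 1. The best loss stays at $m$, and the parameters stay at $\varepsilon=\sqrt{2k/m}$ and $\eta=-\ln(1-\varepsilon)<\varepsilon/(1-\varepsilon)$. If continued forever, this phase would cost

$$\sum_{s=0}^\infty\frac{n-1}{e^{\eta s}+n-1}\ge\int_0^\infty\frac{(n-1)\,ds}{e^{\eta s}+n-1}=\frac k\eta>\tfrac12\sqrt{2km}-k.$$

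The last inequality is strict, so finitely many trials already cost at least $\frac12\sqrt{2km}-k$. Adding the two phases proves the claim. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

The bound of Auer, Cesa-Bianchi, and Gentile follows, with smaller constants and without its logarithmic term, from the one-trial inequality (7). A refinement of the same inequality determines the best leading constant of IAWM that holds for all $n$.

We leave two questions open. For fixed $n$, the coefficients of $\sqrt{2kL_T^*}$ in Theorems 3.1 and 3.2 differ by $1/n$, and we have not determined the exact value. We have also not determined whether the constant $3/\sqrt2$ can be attained with a remainder of order $\ln n$ alone.
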